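# A SHARP APPROXIMATION THRESHOLD FOR THE WEIGHTED STRUCTURED TOTAL LEAST SQUARES PROBLEM WITH BLOCK CIRCULANT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Ben-Tal solved the structured total least squares (STLS) problem for a block circulant matrix with $N$ blocks by means of the discrete Fourier transform (DFT). Their method requires all blocks to have the same weight. We allow $s$ of the blocks to be noisier than the rest, with weights reduced by a factor of at most $\kappa$. Ignoring the weights then loses at most a factor $\kappa$ in the objective. We prove that, unless P = NP, no polynomial-time algorithm guarantees a smaller constant factor. This holds for every fixed rational $\kappa>1$, for real data, for $s\le N^{\varepsilon}$, and for a large fixed block size that depends only on $\kappa$ and the factor. Under the exponential time hypothesis it holds even for polylogarithmic $s$. In contrast, for fixed $\kappa$, fixed block size, and $s=O(\log N)$, polynomially many runs of the DFT method give the optimal value to any fixed relative accuracy.

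**Key words.** structured total least squares, block circulant matrices, discrete Fourier transform, hardness of approximation

**AMS subject classifications.** 65F20, 65T50, 68Q17

## 1. Introduction.

When both sides of an overdetermined system $\mathbf{Ax}\approx\mathbf b$ are measured with error, the total least squares (TLS) method looks for the smallest correction of $(\mathbf A,\mathbf b)$ that makes the system consistent. One singular value decomposition (SVD) solves this problem [11]. If the correction must preserve a linear structure of $\mathbf A$, we obtain the structured TLS (STLS) problem. It is usually treated by local optimization [15, 17] or by convex relaxation [5].

Beck and Ben-Tal [2] found a global solution when $\mathbf A$ is *block circulant* (BC),

$$\mathbf A=\mathcal C(\mathbf A_0,\dots,\mathbf A_{N-1})=\begin{pmatrix}\mathbf A_0&\mathbf A_1&\cdots&\mathbf A_{N-1}\\ \mathbf A_{N-1}&\mathbf A_0&\cdots&\mathbf A_{N-2}\\ \vdots&\vdots&&\vdots\\ \mathbf A_1&\mathbf A_2&\cdots&\mathbf A_0\end{pmatrix},$$

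with $m\times n$ blocks, $m>n$. Their algorithm, BCTLS, uses the discrete Fourier transform (DFT) to split the problem into $N$ small TLS problems. The same type of decomposition was later used for a regularized problem [3].

In this paper we ask how far the method can be extended to blocks of unequal accuracy. Consider the multichannel model

$$\mathbf b_k\approx\sum_{t=0}^{N-1}\mathbf A_t\mathbf x_{k+t},\qquad 0\le k\le N-1,$$

with indices modulo $N$. Suppose that the errors are independent and Gaussian, with variance $\sigma^2$ in the entries of $\mathbf b$ and variance $\sigma^2/(Nw_t)$ in those of $\mathbf A_t$. Maximum likelihood estimation leads to the *weighted* STLS problem

$$\begin{array}{ll}\inf_{\Delta\mathbf A,\Delta\mathbf b,\mathbf x}& N\sum_{t=0}^{N-1}w_t\|\Delta\mathbf A_t\|^2+\|\Delta\mathbf b\|^2\\ \text{subject to}&(\mathbf A-\Delta\mathbf A)\mathbf x=\mathbf b-\Delta\mathbf b,\\ &\Delta\mathbf A=\mathcal C(\Delta\mathbf A_0,\dots,\Delta\mathbf A_{N-1}).\end{array}\tag{1}$$

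We assume that $1/\kappa\le w_t\le1$. A block is *noisy* if $w_t<1$, and $s$ denotes the number of noisy blocks. The problem of [2] is the case $s=0$.

Running BCTLS as if all weights were one gives a point whose cost is at most $\kappa$ times the optimum. Our main result (Theorem 4.4) is that this guarantee cannot be improved. For every rational $\kappa>1$ and every $\rho\in[1,\kappa)$, there is a fixed block size for which approximating (1) within the factor $\rho$ is NP-hard. For fixed block size BCTLS takes $O(N\log N)$ operations, so in the worst case polynomial time buys essentially nothing over it.

The hard instances are real, use only two weights, and satisfy the solvability condition of [2]. They need only $N^\varepsilon$ noisy blocks, for any fixed $\varepsilon>0$. Under the exponential time hypothesis (ETH), a fixed power of $\log N$ is enough. This cannot be lowered to $O(\log N)$, because for fixed $\kappa$ and block size that case has an approximation scheme (Theorem 5.1).

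The closest earlier lower bounds that we know concern low-rank approximation with entrywise weights. Gillis and Glineur [10] proved NP-hardness at inverse polynomial accuracy, with a weight ratio that grows with the dimension. Razenshteyn, Song, and Woodruff [16] gave a conditional lower bound for some constant factor. In that problem, each entry of the rank-constrained matrix has a freely chosen weight. In (1), the rank constraints are imposed on small matrices in the frequency domain, while the weights are scalars on the other side of the DFT. We know of no previous hardness result for (1).

We use several existing ideas. The encoding of label cover by linear equations that force a vector to be spread out comes from [12, 4] and rests on the smoothness idea of Khot [14]. Lemma 3.1 is the argument of Dinur and Steurer [7]. Forcing rank-one matrices to be diagonal, so that they encode labels, has a counterpart in quantum proof systems [1]. The main new step is to carry out all these tests with one scalar weight per block of a circulant, at fixed block size and with arbitrarily small loss.

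Section 2 reviews the BCTLS method. Section 3 collects what we need about label cover. Section 4 proves the lower bound, and section 5 treats the case of few noisy blocks.

Vectors and matrices are written in boldface. Unmarked norms are Euclidean or Frobenius, $(\cdot)^*$ is the conjugate transpose, and $\mathbf e_a$ is a standard basis vector. We write $e(\xi)=\exp(2\pi\sqrt{-1}\,\xi)$, and $\mathbb E$ denotes a uniform average.

## 2. Review of the BCTLS method.

Let $\omega=e(-1/N)$. The data $(\mathbf A,\mathbf b)$ correspond bijectively to the sequence $\mathbf C$ of $m\times(n+1)$ matrices

$$\mathbf C_j=\Big(\sum_t\omega^{jt}\mathbf A_t,\ \ \frac1{\sqrt N}\sum_t\omega^{-jt}\mathbf b_t\Big),\qquad j\in\mathbb Z_N.$$

The data are real exactly when $\mathbf C_{-j}=\overline{\mathbf C_j}$ for all $j$. Let $\mathbf D$ be the sequence formed in the same way from $(\Delta\mathbf A,\Delta\mathbf b)$. For any sequence $\mathbf Z$ put

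$$\check{\mathbf Z}_t=\frac1{\sqrt N}\sum_j\omega^{-jt}\mathbf Z_j,\qquad \|\mathbf Z\|^2=\sum_j\|\mathbf Z_j\|^2=\sum_t\|\check{\mathbf Z}_t\|^2.$$

Then $\check{\mathbf D}_t=(\sqrt N\Delta\mathbf A_t,\Delta\mathbf b_{-t})$. The objective of (1), denoted by $\|\mathbf D\|_w^2$, gives weight $w_t$ to the first $n$ columns of $\check{\mathbf D}_t$ and weight one to its last column. In particular,

$$\kappa^{-1}\|\mathbf D\|^2\le\sum_t w_t\|\check{\mathbf D}_t\|^2\le\|\mathbf D\|_w^2\le\|\mathbf D\|^2.\tag{2}$$

We denote the value of (1) by $\mathrm{val}_w$, and by $\mathrm{val}_1$ when all weights are one.

By [2, section 4], the corrected system is consistent exactly when every $\mathbf C_j-\mathbf D_j$ has a null vector with nonzero last component. Algorithm BCTLS removes the smallest singular value from each $\mathbf C_j$. It solves the unweighted problem provided that

$$\sigma_n(\mathbf C_j')>\sigma_{n+1}(\mathbf C_j)\quad\text{for all }j,\tag{3}$$

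where $\mathbf C_j'$ consists of the first $n$ columns of $\mathbf C_j$. This is condition (15) of [2].

**Lemma 2.1.**

1. *The value $\mathrm{val}_w$ is the minimum of $\|\mathbf D\|_w^2$ subject to $\operatorname{rank}(\mathbf C_j-\mathbf D_j)\le n$ for all $j$, with $\mathbf D_{-j}=\overline{\mathbf D_j}$ in the real case. In particular, $\mathrm{val}_1=\sum_j\sigma_{n+1}(\mathbf C_j)^2$.*
2. *Replacing $\mathbf C$ by $\tilde{\mathbf C}$ changes $\sqrt{\mathrm{val}_w}$ by at most $\|\mathbf C-\tilde{\mathbf C}\|$.*
3. *We have $\mathrm{val}_1/\kappa\le\mathrm{val}_w\le\mathrm{val}_1$. Under (3), the output of BCTLS has cost at most $\kappa\,\mathrm{val}_w$ in (1).*

*Proof.* Suppose that $\mathbf C_j-\mathbf D_j$ has a null vector. After right multiplication by a suitable real rotation arbitrarily close to the identity, it has one with nonzero last component. The same rotation serves $j$ and $-j$ in the real case. This proves part 1. Thus $\sqrt{\mathrm{val}_w}$ is the distance from $\mathbf C$ to a fixed set in the norm $\|\cdot\|_w$, and parts 2 and 3 follow from (2). ∎

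If $N=N_1\cdots N_r$ with pairwise coprime factors, we label blocks and frequencies by tuples, using $t_i=t\bmod N_i$ and $j=\sum_i j_iN/N_i$. Then

$$\omega^{-jt}=e\Big(\sum_i j_it_i/N_i\Big).\tag{4}$$

Let $\mathbf E$ be the $m\times(n+1)$ matrix with $\mathbf I_n$ in its upper left corner and zeros elsewhere. It has rank $n$ and satisfies the inequality in (3). The next lemma lets us work with complex data.

**Lemma 2.2.** *Let $(\mathbf C,w)$ be a complex instance with $3\nmid N$. Define an instance with $3N$ blocks by*

$$\tilde{\mathbf C}_{(j,0)}=\mathbf E,\quad\tilde{\mathbf C}_{(j,1)}=\mathbf C_j,\quad\tilde{\mathbf C}_{(j,2)}=\overline{\mathbf C_{-j}},\qquad\tilde w_{(t,t_0)}=w_t.$$

*Its data are real. Its value, over either the real or the complex field, is twice that of $(\mathbf C,w)$.*

*Proof.* The new sequence is conjugate symmetric. The weights do not depend on $t_0$, so Parseval's identity on $\mathbb Z_3$ splits the complex problem into three independent problems. The first has the minimizer zero. The map $\mathbf D_j\mapsto\overline{\mathbf D_{-j}}$ preserves $\|\cdot\|_w$ and takes minimizers of the second to minimizers of the third. The resulting minimizer is conjugate symmetric. ∎

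## 3. Label cover instances and their tensor powers.

A *label cover instance* consists of a biregular bipartite multigraph with sides $G$ and $H$, label sets $\Sigma$ and $\Lambda$, and a map $\pi_{gh}:\Sigma\to\Lambda$ for each adjacent pair $(g,h)$. We write $L=|\Sigma|\ge2$. The instance is *satisfiable* if there is a labeling $\ell:G\to\Sigma$ such that $\pi_{gh}(\ell(g))$ depends only on $h$.

For a complex function $y$ of a vertex and a label, let $y_g=y(g,\cdot)$ and

$$\|y\|_{\rm av}^2=\mathbb E_g\sum_a|y(g,a)|^2,\qquad\|y\|_{\max}^2=\mathbb E_g\max_a|y(g,a)|^2.$$

Inner products of such functions are those of the first norm. For $y$ on $G\times\Sigma$ define

$$(\pi_{gh}y_g)(b)=\sum_{a:\,\pi_{gh}(a)=b}y(g,a),\qquad(\Pi y)_h=\mathbb E_{g\sim h}\,\pi_{gh}y_g,\qquad(Sy)(g)=\sum_ay(g,a).$$

Here $Sy$ is regarded as having a single label. We call the instance *$\lambda$-sound* if $\|\Pi f\|_{\rm av}\le\lambda\|Sf\|_{\rm av}$ for all $f\ge0$. The least such $\lambda$ is the parameter $\lambda_+$ of [7].

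### 3.1. Hard instances.

We use two known results.

First, there is a polynomial-time reduction from 3SAT to formulas with three distinct variables in each clause and five occurrences of each variable. It preserves satisfiability. In the unsatisfiable case, every assignment violates at least a fixed positive fraction of the clauses [9, section 2.1].

Second, regular multigraphs with a fixed degree and a fixed positive spectral gap can be constructed in polynomial time on any number of vertices (see [6, section 2]). Loops are allowed and count twice toward the degree.

**Lemma 3.1** (cf. [7]). *For every $\lambda>0$ there is a polynomial-time reduction from 3SAT to label cover whose degrees and label sets depend only on $\lambda$. Satisfiable formulas give satisfiable instances, and unsatisfiable formulas give $\lambda$-sound instances.*

*Proof.* Let $G$ be the set of clauses of a formula of the above type. The labels of a clause are its seven satisfying assignments. For each variable, join every two clauses that contain it, and then add an expander on $G$. Let $H$ be the edge set of this regular multigraph, with each $h\in H$ adjacent to its two ends. On a variable edge, $\pi_{gh}$ returns the value of that variable. On an expander edge it returns zero. Satisfiability is preserved.

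Suppose that the formula is unsatisfiable. Every labeling then violates a fraction at least $c_1>0$ of $H$. Indeed, give each variable its value in the label of one clause containing it. Every clause that meets no violated edge is then satisfied. Also, for a random oriented edge $(g,g')$ and any real function $r$ on $G$, we have $\mathbb E(r_g-r_{g'})^2\ge c_0\operatorname{Var}(r)$. The constants $c_0,c_1>0$ are absolute.

Fix $r=Sf$ with $\mathbb E r_g^2=1$. By convexity, the largest value of $\|\Pi f\|_{\rm av}$ occurs when $f_g=r_g\mathbf e_{\ell(g)}$ for some labeling $\ell$. Let $\chi$ indicate the edges that $\ell$ violates. Then

$$\Delta:=4\big(1-\|\Pi f\|_{\rm av}^2\big)=\mathbb E\big[(r_g-r_{g'})^2+2r_gr_{g'}\chi\big].$$

Hence $\operatorname{Var}(r)\le\Delta/c_0$ and $\mathbb E[r_g^2\chi]\le\Delta$. It follows that

$$c_1(1-\Delta/c_0)\le(\mathbb Er)^2\,\mathbb E\chi\le2\,\mathbb E[r_g^2\chi]+2\operatorname{Var}(r)\le2\Delta+2\Delta/c_0.$$

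So $\Delta$ is bounded away from zero, and the instance is $\lambda_0$-sound for an absolute constant $\lambda_0<1$.

The product of two instances, formed coordinatewise, has operators $\Pi\otimes\Pi'$ and $S\otimes S'$. If the factors are $\lambda_1$-sound and $\lambda_2$-sound, then for $f\ge0$,

$$\|(\Pi\otimes\Pi')f\|_{\rm av}\le\lambda_1\|(S\otimes\Pi')f\|_{\rm av}\le\lambda_1\lambda_2\|(S\otimes S')f\|_{\rm av},$$

because all these operators preserve nonnegativity. A fixed power of our instance therefore has the required properties. ∎

### 3.2. Nearly consistent functions are spread out.

A *check* is a tuple $c=(h,g,g',b)$, where $g<g'$ are neighbors of $h$ in a fixed ordering of $G$ and $b\in\Lambda$. Let $\mathcal K$ be the set of checks. We measure the inconsistency of $y$ by

$$\mathcal E(y)=\mathbb E_{(g,h)}\|\pi_{gh}y_g-(\Pi y)_h\|^2=\tfrac12\,\mathbb E_h\mathbb E_{g,g'\sim h}\|\pi_{gh}y_g-\pi_{g'h}y_{g'}\|^2.$$

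Each triple $(h,g,g')$ has probability at most $1/|G|$ in the last average. Therefore

$$\mathcal E(y)\le\frac1{|G|}\sum_{(h,g,g',b)\in\mathcal K}\big|(\pi_{gh}y_g)(b)-(\pi_{g'h}y_{g'})(b)\big|^2.\tag{5}$$

For $y$ on $G^k\times\Sigma^k$, define $\mathcal E_i(y)$ by applying $\mathcal E$ in coordinate $i$, averaging over the other vertices, and summing over the other labels.

**Lemma 3.2.** *If the instance is $\lambda$-sound, then every $y:G^k\times\Sigma^k\to\mathbb C$ satisfies*

$$\|y\|_{\max}\le\Big(\lambda+\frac{2L}{\sqrt k}\Big)\|y\|_{\rm av}+\Big(\frac1k\sum_{i=1}^k\mathcal E_i(y)\Big)^{1/2}.$$

*Proof.* An *$i$-line* is a set of $L$ points of $\Sigma^k$ that agree outside coordinate $i$. For each $\mathbf g\in G^k$, select an entry of $y_{\mathbf g}$ of largest modulus on every $i$-line. Let $\mu_i(\mathbf g)$ be the largest modulus of an entry that is not selected. We claim that

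$$\sum_{i=1}^k\mu_i(\mathbf g)^2\le\|y_{\mathbf g}\|^2.\tag{6}$$

For each $i$, there are two points on one $i$-line at which $|y_{\mathbf g}|\ge\mu_i(\mathbf g)$. Join them by an edge. These $k$ edges form a forest, since a cycle cannot change a coordinate exactly once. Root each tree and assign to each edge its end farther from the root. The assigned points are distinct, which proves (6).

Now fix $i$, and let $\pi=\pi_{g_ih}$, $\Pi$, and $S$ act in coordinate $i$. Let $f$ equal $|y|$ at the selected entries and zero elsewhere. Then $\|Sf\|_{\rm av}=\|f\|_{\rm av}\le\|y\|_{\rm av}$, and entrywise

$$\big|\,|\pi y_{\mathbf g}|-\pi f_{\mathbf g}\big|\le L\mu_i(\mathbf g).\tag{7}$$

Put $\bar\mu_i=(\mathbb E\,\mu_i^2)^{1/2}$. By (7), Jensen's inequality, and soundness applied with the other coordinates fixed,

$$\|\Pi y\|_{\max}\le\|\Pi f\|_{\rm av}+L\bar\mu_i\le\lambda\|y\|_{\rm av}+L\bar\mu_i.$$

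The largest entry of $\pi f_{\mathbf g}$ equals that of $|y_{\mathbf g}|$. Use (7) again and take the root mean square over the edge $(g_i,h)$ and the other vertices. This gives

$$\|y\|_{\max}\le\|\Pi y\|_{\max}+\mathcal E_i(y)^{1/2}+L\bar\mu_i\le\lambda\|y\|_{\rm av}+2L\bar\mu_i+\mathcal E_i(y)^{1/2}.$$

Average over $i$ and apply (6) and the Cauchy–Schwarz inequality. ∎

## 4. Weighted STLS in the case of many noisy blocks.

We will make the smallest singular value of $\mathbf C_j$ multiple, so that the choice of a singular vector plays the role of a label. A satisfying labeling will give a correction that lies almost entirely in the noisy blocks. For a sound instance, every choice will put almost nothing there. We first build a test that may treat matrix entries individually, and then convert it into a set of blocks.

### 4.1. A test on individual entries.

Take an instance from Lemma 3.1 and identify $G$ with $\{0,\dots,|G|-1\}$. Let $B\ge1$ be a bound, depending only on $\lambda$, on the number of checks that contain a given $g$. Fix $\alpha\in(0,1/2)$ and put $\beta=\sqrt{\alpha/(BL)}$.

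Let $\mathbf P_g$ be the $\mathcal K\times\Sigma$ matrix defined as follows. If $g$ is one of the two $G$-vertices of a check $c$, whose other components are $h$ and $b$, then row $c$ is the indicator of $\pi_{gh}^{-1}(b)$. All other rows vanish. Since $\beta^2\|\mathbf P_g\|^2\le\alpha$, the real matrix

$$\mathbf V_g=\begin{pmatrix}\sqrt{1-\alpha}\,\mathbf I\\ \beta\mathbf P_g\\(\alpha\mathbf I-\beta^2\mathbf P_g^T\mathbf P_g)^{1/2}\end{pmatrix}$$

is well defined and has orthonormal columns. Its rows are indexed by $I=\Sigma\sqcup\mathcal K\sqcup\Sigma'$, where $\Sigma'$ is a copy of $\Sigma$.

Fix an integer $k\ge1$ and put $\delta=k^{-1/2}$. Let $p_1<\dots<p_k$ be the first $k$ primes exceeding $\max\{|G|,15/\delta\}$, and let $P=p_1\cdots p_k$. For $\mathbf g\in G^k$ put $\mathbf V_{\mathbf g}=\mathbf V_{g_1}\otimes\cdots\otimes\mathbf V_{g_k}$.

For a family $X=(\mathbf X_{\mathbf g})$ of complex $\Sigma^k\times\Sigma^k$ matrices, let $\|X\|_{\rm av}^2=\mathbb E\|\mathbf X_{\mathbf g}\|^2$ and

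$$(\Psi X)(\mathbf t)=\frac1{\sqrt P}\sum_{\mathbf g\in G^k}e\Big(\sum_i\frac{g_it_i}{p_i}\Big)\mathbf V_{\mathbf g}\mathbf X_{\mathbf g}\mathbf V_{\mathbf g}^T,\qquad\mathbf t\in\prod_i\mathbb Z_{p_i}.$$

A triple $(\mathbf t,\mathbf u,\mathbf v)$ with $\mathbf u,\mathbf v\in I^k$ is *rejected* if one of the following holds for some $i$:

- (R1) $u_i$ and $v_i$ are distinct elements of $\Sigma$.
- (R2) $u_i=v_i$ is a check $(h,g,g',b)$, and $|1+e((g'-g)t_i/p_i)|\le\delta$.

Otherwise it is *accepted*. Define

$$\operatorname{acc}(X)=|G|^{-k}\sum_{(\mathbf t,\mathbf u,\mathbf v)\text{ accepted}}|(\Psi X)(\mathbf t)_{\mathbf{uv}}|^2.$$

By Parseval's identity, the same expression summed over all triples equals $\|X\|_{\rm av}^2$.

The test exploits a difference of scales. In one coordinate, (R2) detects an inconsistency with strength of order $\delta$, but charges a consistent labeling only $\delta^3$. Over $k=\delta^{-2}$ coordinates the first effect becomes large while the second stays small.

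**Lemma 4.1.**

1. *Suppose that $\ell$ satisfies the instance, and write $\ell(\mathbf g)=(\ell(g_1),\dots,\ell(g_k))$. Then the family $\mathbf X_{\mathbf g}=\mathbf e_{\ell(\mathbf g)}\mathbf e_{\ell(\mathbf g)}^T$ has $\operatorname{acc}(X)\ge1-k^{-1/2}$.*
2. *Suppose that the instance is $\lambda$-sound. Then every family of positive semidefinite matrices of trace at most one satisfies*
$$\sqrt{\operatorname{acc}(X)}\le\sqrt{2\alpha}+\big(\lambda+2Lk^{-1/2}+3\beta^{-2}k^{-1/4}\big)^{1/2}.$$

*Proof.* The map $\Psi$ is a tensor product, and the accepted triples form a Cartesian product. Hence

$$\operatorname{acc}(X)=\langle X,(K_1\otimes\cdots\otimes K_k)X\rangle,$$

where $0\preceq K_i\preceq\mathrm{Id}$ is the operator of the one-coordinate test with modulus $p_i$. We identify diagonal families with functions of a vertex and a label. Write $\mathrm{Id}-Q_i$ for the compression of $K_i$ to diagonal families. Then $0\preceq Q_i\preceq\mathrm{Id}$.

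We first compute $Q_i$. Let $p=p_i$, and let $\Omega$ be the set of $p$th roots of unity $\zeta$ with $|1+\zeta|\le\delta$. This condition defines an arc that covers a fraction between $\delta/\pi$ and $\delta/3$ of the circle. Since $\delta p\ge15$, we have

$$\delta p/4\le|\Omega|\le\delta p.$$

Rule (R1) contributes nothing for a diagonal family $y$. In (R2), $e((g'-g)t/p)$ runs through all $p$th roots of unity. Put $\phi_c=(\pi_{gh}y_g)(b)$ and $\phi_c'=(\pi_{g'h}y_{g'})(b)$ for $c=(h,g,g',b)$. Then

$$\langle y,Q_iy\rangle=\frac{\beta^4}{|G|\,p}\sum_{c\in\mathcal K}\sum_{\zeta\in\Omega}|\phi_c+\zeta\phi_c'|^2.\tag{8}$$

*Part 1.* For $y_g=\mathbf e_{\ell(g)}$ we have $\phi_c=\phi_c'\in\{0,1\}$. Since $|\mathcal K|\le B|G|$, expression (8) is at most $\beta^4B\delta^3\le\delta^3$. The family $X$ is the $k$th tensor power of $y$. Thus $\operatorname{acc}(X)\ge(1-\delta^3)^k\ge1-k^{-1/2}$.

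*Part 2.* Write $X=f+X^{\rm off}$, where $f$ is the diagonal part. As $\sqrt{\operatorname{acc}}$ is a seminorm, we may bound the two parts separately.

In one coordinate, let $\Theta$ be the orthogonal projection onto diagonal families. Rule (R1) rejects a fraction $(1-\alpha)^2$ of the squared off-diagonal norm. Hence $K_i\preceq\Theta+2\alpha(\mathrm{Id}-\Theta)$. Tensor products preserve inequalities between positive semidefinite operators, so

$$\operatorname{acc}(X^{\rm off})\le2\alpha\|X^{\rm off}\|_{\rm av}^2\le2\alpha.$$

For $\zeta\in\Omega$, the number $r=-\operatorname{Re}\zeta$ lies in $[1/2,1]$, and

$$\tfrac12\big(|\phi+\zeta\phi'|^2+|\phi+\bar\zeta\phi'|^2\big)=r|\phi-\phi'|^2+(1-r)(|\phi|^2+|\phi'|^2)\ge\tfrac12|\phi-\phi'|^2.$$

The set $\Omega$ is closed under conjugation. Let $Q_i$ now act in coordinate $i$. Then (5) and (8) give, for every $y$ on $G^k\times\Sigma^k$,

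$$\langle y,Q_iy\rangle\ge\frac{\beta^4\delta}8\,\mathcal E_i(y).\tag{9}$$

Take $y=\prod_i(\mathrm{Id}-Q_i)f$, so that $\|y\|_{\rm av}\le\|f\|_{\rm av}\le1$. The $Q_i$ commute, and $(\sum_i\xi_i)\prod_i(1-\xi_i)^2\le1$ for $\xi_i\in[0,1]$. Therefore $\sum_i\langle y,Q_iy\rangle\le1$, and (9) yields

$$\frac1k\sum_i\mathcal E_i(y)\le8\beta^{-4}k^{-1/2}.$$

Each $f_{\mathbf g}$ is nonnegative with sum at most one. Hence $\operatorname{acc}(f)=\langle f,y\rangle\le\|y\|_{\max}$, and Lemma 3.2 completes the proof. ∎

### 4.2. From entries to blocks.

The test distinguishes entries, which the weights in (1) cannot do. Moreover, its matrices grow with $|G|$. We remove both defects by giving each row and column its own delays, so that the position of a block identifies the entry that it carries.

Let $I_g\subseteq I$ consist of $\Sigma$, $\Sigma'$, and the checks containing $g$. The nonzero rows of $\mathbf V_{\mathbf g}$ lie in $I_{\mathbf g}=\prod_iI_{g_i}$. Color the checks greedily with $2B$ colors so that checks with a common $G$-vertex have different colors. Give each element of $\Sigma\sqcup\Sigma'$ a color of its own. The product coloring $\gamma$ of $I^k$ has $\Gamma=(2B+2L)^k$ colors and is injective on every $I_{\mathbf g}$.

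Fix an integer $R\ge1$. Number the pairs $(\mathbf u,r)\in I^k\times\{1,\dots,R\}$ by $l=1,\dots,J$, and give pair number $l$ the *delay*

$$d(\mathbf u,r)=l+2Jl^2\le3J^3.$$

The set $\mathcal D$ of delays is a Sidon set of the classical quadratic type (cf. [8]). Indeed, a nonzero difference of two delays determines $l-l'$ by reduction modulo $2J$, and it then determines $l+l'$. Choose distinct primes $q,q'>\max\{6J^3,p_k\}$. Modulo either prime,

$$\text{for each }\mu\ne0,\text{ at most one }d\in\mathcal D\text{ has }d+\mu\in\mathcal D.\tag{10}$$

Let $N=Pqq'$. As in (4), blocks are labeled $(\mathbf t,\tau,\tau')$ and frequencies are labeled $j=(\mathbf g,\theta,\theta')$. A frequency is *active* if $\mathbf g\in G^k$. There are $F=|G|^kqq'$ active frequencies. The noisy blocks will be

$$T=\{(\mathbf t,d(\mathbf u,r),d(\mathbf v,r')):\ (\mathbf t,\mathbf u,\mathbf v)\text{ is accepted},\ 1\le r,r'\le R\}.$$

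Note that $|T|\le PJ^2$, however large $q$ and $q'$ are.

For real $\xi$, define a $\Gamma R\times L^k$ matrix $\mathbf V_{\mathbf g}(\xi)$ as follows. For $\mathbf u\in I_{\mathbf g}$, its row $(\gamma(\mathbf u),r)$ is row $\mathbf u$ of $\mathbf V_{\mathbf g}$ multiplied by $R^{-1/2}e(\xi d(\mathbf u,r))$. The remaining rows vanish. Its columns are orthonormal, and each row has norm at most $R^{-1/2}$. For active $j$ put

$$\mathbf U_j=\mathbf V_{\mathbf g}(-\theta/q),\qquad\mathbf W_j=\mathbf V_{\mathbf g}(\theta'/q').$$

**Lemma 4.2.** *Let $\mathbf Z_j=\mathbf U_j\mathbf X_j\mathbf W_j^*$ with $\|\mathbf X_j\|\le1$ for active $j$, and let $\mathbf Z_j=\mathbf 0$ otherwise. Let $X^0$ be the family obtained by averaging $\mathbf X_{(\mathbf g,\theta,\theta')}$ over $\theta,\theta'$. Then*

$$\Big(\frac1F\sum_{t\in T}\|\check{\mathbf Z}_t\|^2\Big)^{1/2}\le\sqrt{\operatorname{acc}(X^0)}+R^{-1/2}.$$

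*If $\mathbf X_j$ depends only on $\mathbf g$, then the left-hand side equals $\sqrt{\operatorname{acc}(X^0)}$.*

*Proof.* For $\mu=(\mu_1,\mu_2)\in\mathbb Z_q\times\mathbb Z_{q'}$ put

$$\mathbf X_{\mathbf g}^{\mu}=\mathbb E_{\theta,\theta'}\,e(\theta\mu_1/q+\theta'\mu_2/q')\,\mathbf X_{(\mathbf g,\theta,\theta')}.$$

Let $\mathbf Y_{\mathbf g}(\tau,\tau')$ be the unitary inverse DFT of $\mathbf Z$ in the variables $\theta,\theta'$ only. For $\mathbf u,\mathbf v\in I_{\mathbf g}$, its entry in row $(\gamma(\mathbf u),r)$ and column $(\gamma(\mathbf v),r')$ is

$$\frac{\sqrt{qq'}}R\big(\mathbf V_{\mathbf g}\mathbf X_{\mathbf g}^\mu\mathbf V_{\mathbf g}^T\big)_{\mathbf{uv}},\qquad\mu=\big(\tau-d(\mathbf u,r),\ \tau'-d(\mathbf v,r')\big).\tag{11}$$

All other entries vanish.

Suppose first that $\mathbf X_j$ depends only on $\mathbf g$, so that only $\mu=0$ contributes. The delays are distinct. Hence at $t=(\mathbf t,d(\mathbf u,r),d(\mathbf v,r'))$, the matrix $\check{\mathbf Z}_t$ has at most one nonzero entry, namely $R^{-1}\sqrt{qq'}\,(\Psi X^0)(\mathbf t)_{\mathbf{uv}}$. Summing the squared moduli over $T$ gives $F\operatorname{acc}(X^0)$.

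In general, split $\mathbf X_j$ into $\mathbf X_{\mathbf g}^0$ and a remainder, which involves only $\mu\ne0$. For the remainder, enlarge $T$ to all blocks with $\tau,\tau'\in\mathcal D$ and apply Parseval's identity in $\mathbf t$. For fixed $\mathbf u,\mathbf v$ and $\mu\ne0$, property (10) shows that at most $R$ of the $R^2$ pairs $(r,r')$ give $\tau,\tau'\in\mathcal D$ in (11). The squared norm of the remainder on $T$ is therefore at most

$$\frac{qq'}R\sum_{\mathbf g}\sum_{\mu\ne0}\|\mathbf X_{\mathbf g}^\mu\|^2\le\frac{qq'}R\sum_{\mathbf g}\mathbb E_{\theta,\theta'}\|\mathbf X_{(\mathbf g,\theta,\theta')}\|^2\le\frac FR.$$

The triangle inequality finishes the proof. ∎

### 4.3. The reduction.

Fix rational numbers $\kappa>1$ and $\eta\in(0,1/4)$. Put $\alpha=\lambda=\eta/18$, which determines $L$, $B$, and $\beta$. Then choose $k$, $R$, and $M$ so that

$$2Lk^{-1/2}+3\beta^{-2}k^{-1/4}\le\eta/18,\qquad R\ge9/\eta,\qquad M=2\kappa/\eta.\tag{12}$$

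Let $n=\Gamma R-1$ and $m=2\Gamma R$. Fix $\mathbf a\in\Sigma^k$, and order the rows of the matrices $\mathbf V_{\mathbf g}(\xi)$ so that $(\gamma(\mathbf a),1)$ comes last. Put $c_*=(1-\alpha)^k/R$. All these constants depend only on $\kappa$ and $\eta$.

**Algorithm REDUCE.**

**Input:** A 3SAT formula with $\nu\ge2$ clauses and a positive integer $q_0$.

**Output:** An instance of (1) with real rational data, and the integer $F$.

1. Apply Lemma 3.1 and carry out the constructions of sections 4.1 and 4.2. Take for $q,q'$ the first two primes exceeding $\max\{q_0,6J^3,p_k\}$.
2. Put $w_t=1/\kappa$ for $t\in T$ and $w_t=1$ otherwise. Put $\mathbf C_j=\mathbf E$ for inactive $j$, and for active $j$ put
$$\mathbf C_j=\begin{pmatrix}\mathbf U_j\mathbf W_j^*\\ M(\mathbf I-\mathbf W_j\mathbf W_j^*)\end{pmatrix}.$$
3. For active $j$, replace the upper half of $\mathbf C_j$ by $\mathbf U_j(\mathbf I-\eta\,\mathbf e_{\mathbf a}\mathbf e_{\mathbf a}^T)\mathbf W_j^*$.
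4. Pass to real data with $3N$ blocks by Lemma 2.2. Round the entries of $\mathbf A$ and $\mathbf b$ to dyadic rationals so that $\mathbf C$ changes by at most $c_*\eta/(8M)$ in norm.

**Theorem 4.3.** *Algorithm REDUCE runs in time polynomial in $\nu$ and $q_0$. Its output satisfies (3) and has at least $q_0$ blocks. At most $\nu^c$ of them are noisy, where $c$ depends only on $\kappa$ and $\eta$. Over either field,*

$$\sqrt{\frac{\mathrm{val}_w}{2F}}\le\sqrt{\frac1\kappa+2\eta}+2\eta\quad\text{if the formula is satisfiable},\tag{13}$$

$$\sqrt{\frac{\mathrm{val}_w}{2F}}\ge\frac{1-\eta}{\sqrt{1+\kappa\eta}}-2\eta\quad\text{if it is not}.\tag{14}$$

*Proof.* We establish four claims. The first two concern the complex instance of step 2.

(i) If the formula is satisfiable, then $\mathrm{val}_w\le(1/\kappa+2\eta)F$.

(ii) If it is not, then $\mathrm{val}_w\ge(1-\eta)^2F/(1+\kappa\eta)$.

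(iii) The output satisfies (3), (13), and (14).

(iv) The bounds on size and running time hold.

*Proof of* (i). Take the family $X$ of Lemma 4.1(1) and the corresponding sequence $\mathbf Z$ of Lemma 4.2. Let $\mathbf D_j$ have upper half $\mathbf Z_j$ and lower half zero. For active $j$, the matrix $\mathbf C_j-\mathbf D_j$ annihilates $\mathbf W_j\mathbf e_{\ell(\mathbf g)}$. For inactive $j$ it equals $\mathbf E$. So $\mathbf D$ satisfies the rank constraints of Lemma 2.1.

We have $\|\mathbf D\|^2=F$. By Lemmas 4.1 and 4.2, the blocks outside $T$ contribute at most $k^{-1/2}F$ to this sum. The last columns contribute at most $F/R$, since the last row of $\mathbf W_j$ has norm at most $R^{-1/2}$. All remaining entries have weight $1/\kappa$. Thus

$$\|\mathbf D\|_w^2\le(1/\kappa+k^{-1/2}+1/R)F\le(1/\kappa+2\eta)F.$$

*Proof of* (ii). Each active $\mathbf C_j$ has smallest singular value one, so $\mathrm{val}_1=F$. Let $\mathbf D$ attain the minimum in Lemma 2.1. By (2), $\|\mathbf D\|^2\le\kappa F$.

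For active $j$, choose a unit null vector of $\mathbf C_j-\mathbf D_j$ and write it as $\mathbf z_j=\mathbf W_j\boldsymbol\xi_j+\mathbf z_j^\perp$, where $\mathbf W_j^*\mathbf z_j^\perp=\mathbf 0$. Let $\mathbf D_j^{+}$ and $\mathbf D_j^{-}$ be the upper and lower halves of $\mathbf D_j$. Then

$$\mathbf D_j^+\mathbf z_j=\mathbf U_j\boldsymbol\xi_j,\qquad\mathbf D_j^-\mathbf z_j=M\mathbf z_j^\perp.$$

In particular, $\|\mathbf z_j^\perp\|\le\|\mathbf D_j\|/M$. Form $\mathbf Z$ as in Lemma 4.2 from $\mathbf X_j=\boldsymbol\xi_j\boldsymbol\xi_j^*$. For active $j$,

$$\operatorname{Re}\operatorname{Tr}(\mathbf Z_j^*\mathbf D_j^+)=1-\|\mathbf z_j^\perp\|^2-\operatorname{Re}\big(\boldsymbol\xi_j^*\mathbf U_j^*\mathbf D_j^+\mathbf z_j^\perp\big)\ge1-\frac{2\|\mathbf D_j\|^2}M.$$

The sum of these quantities is at least $(1-2\kappa/M)F=(1-\eta)F$.

The averages $\mathbf X_{\mathbf g}^0$ are positive semidefinite with trace at most one. Lemmas 4.1(2) and 4.2, together with (12), give

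$$\sum_{t\in T}\|\check{\mathbf Z}_t\|^2\le\Big(\frac{\sqrt\eta}3+\frac{\sqrt\eta}3+\frac{\sqrt\eta}3\Big)^2F=\eta F.$$

Also $\|\mathbf Z\|^2\le F$. By Parseval's identity, the Cauchy–Schwarz inequality, and (2),

$$(1-\eta)F\le\sum_t\|\check{\mathbf D}_t\|\,\|\check{\mathbf Z}_t\|\le\|\mathbf D\|_w\Big(\sum_t\frac{\|\check{\mathbf Z}_t\|^2}{w_t}\Big)^{1/2}\le\sqrt{\mathrm{val}_w}\,\sqrt{(1+\kappa\eta)F}.$$

*Proof of* (iii). After step 3, an active $\mathbf C_j$ has smallest singular value $1-\eta$, with right singular vector $\mathbf y=\mathbf W_j\mathbf e_{\mathbf a}$. Its other singular values lie in $[1,M]$. The last component of $\mathbf y$ has squared modulus $c_*$. Hence every unit vector $\mathbf z$ with last component zero satisfies

$$\|\mathbf C_j\mathbf z\|^2\ge1-(2\eta-\eta^2)|\mathbf y^*\mathbf z|^2\ge(1-\eta)^2+c_*\eta.$$

It follows that $\sigma_n(\mathbf C_j')-\sigma_{n+1}(\mathbf C_j)\ge c_*\eta/(2M)$. The same bound holds for $\mathbf E$ and for the conjugate matrices introduced in step 4. Rounding moves each singular value by at most $c_*\eta/(8M)$, so (3) is preserved.

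By Lemma 2.1(2), step 3 changes $\sqrt{\mathrm{val}_w}$ by at most $\eta\sqrt F$. The passage to real data doubles the value over either field. Rounding then changes its square root by at most $\eta$. Thus (13) and (14) follow from (i) and (ii).

*Proof of* (iv). The numbers $k$ and $R$ are fixed. By Bertrand's postulate, $P$ and $J$ are polynomially bounded in $\nu$, and $N$ is polynomially bounded in $\nu$ and $q_0$. Also $N\ge q_0$. The output has $3|T|\le3PJ^2\le\nu^c$ noisy blocks for a suitable $c$.

An error of at most $2^{-l}$ in each entry of $\mathbf A$ and $\mathbf b$ changes $\mathbf C$ by at most $3N\sqrt{m(n+1)}\,2^{-l}$. Thus $l=\log_2N+O(1)$ is enough. The entries are sums of polynomially many terms, built from roots of unity, square roots of rationals, and square roots of matrices of fixed size. They can be computed to this precision in polynomial time. ∎

We say that an algorithm *approximates (1) within $\rho$* if it returns a number in $[\mathrm{val}_w,\rho\,\mathrm{val}_w]$. Any algorithm that finds a feasible point of cost at most $\rho\,\mathrm{val}_w$ provides such a number.

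**Theorem 4.4.** *Let $\kappa>1$ be rational and let $1\le\rho<\kappa$. There are integers $m>n$ and $C$, depending only on $\kappa$ and $\rho$, such that the following hold for instances of (1) with $N$ real rational $m\times n$ blocks, weights in $\{1/\kappa,1\}$, and data satisfying (3).*

1. *For every fixed $\varepsilon>0$, approximation within $\rho$ is NP-hard, even if $s\le N^\varepsilon$.*
2. *Under ETH, no polynomial-time algorithm approximates within $\rho$, even if $s\le(\log_2N)^C$.*

*Proof.* As $\eta\to0$, the right-hand sides of (13) and (14) tend to $\kappa^{-1/2}$ and $1$. Fix $\eta$ so small that the second exceeds $\sqrt\rho$ times the first. An approximation within $\rho$, compared with a fixed rational multiple of $F$, then decides satisfiability.

For part 1, take $q_0=\nu^{\lceil c/\varepsilon\rceil}$. The reduction is polynomial, and $s\le\nu^c\le q_0^\varepsilon$.

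For part 2, take $q_0=2^{\lceil\sqrt\nu\rceil}$ and $C=\lceil2c\rceil$. Then $s\le(\log_2q_0)^C$. A polynomial-time approximation algorithm would decide 3SAT in time $2^{O(\sqrt\nu)}$. But ETH excludes time $2^{o(\nu)}$ for formulas with $\nu$ clauses [13]. ∎

*Remarks.*

1. The proof of Lemma 2.1(3) applies to every quadratic objective between $\|\mathbf D\|^2/\kappa$ and $\|\mathbf D\|^2$. Thus two scalar block weights already have the same approximation threshold as arbitrary correlated errors whose covariance, in these coordinates, has condition number $\kappa$.
2. Theorem 4.4 also limits relaxations. Unless P = NP, no polynomial-time lower bound on $\mathrm{val}_w$ has a better constant worst-case ratio, over all block sizes, than the bound $\mathrm{val}_1/\kappa$.
3. The theorem is a worst-case statement. Its block sizes are very large, and the margin in (3) is a small constant. We do not determine the best factor for a prescribed small block size or for low-noise data.

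## 5. Weighted STLS in the case of few noisy blocks.

We now show that the power of the logarithm in Theorem 4.4(2) cannot be one. We treat real data; for complex data the dimension $d$ below is doubled. As in [2], DFTs and SVDs are counted as exact computations.

Put $\vartheta_t=\sqrt{1/w_t-1}$. The usual splitting of an error into a nominal part and an excess part gives

$$w_t\|\Delta\mathbf A_t\|^2=\min_{\mathbf Y_t}\big\{\|\Delta\mathbf A_t-\vartheta_t\mathbf Y_t\|^2+\|\mathbf Y_t\|^2\big\}.\tag{15}$$

Let $\mathcal Y$ be the space of BC matrices whose blocks $\mathbf Y_t$ vanish whenever $w_t=1$. Its dimension is $d=smn$. For $\mathbf Y\in\mathcal Y$, let $\mathbf Y^\vartheta$ have blocks $\vartheta_t\mathbf Y_t$, and define

$$\varphi(\mathbf Y)=\big(\mathrm{val}_1(\mathbf A-\mathbf Y^\vartheta,\mathbf b)+\|\mathbf Y\|^2\big)^{1/2}.$$

Substituting (15) in (1) and exchanging the two infima gives

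$$\mathrm{val}_w=\min_{\mathbf Y\in\mathcal Y}\varphi(\mathbf Y)^2.\tag{16}$$

By Lemma 2.1(1), one evaluation of $\varphi$ requires only the DFT and the SVDs of one run of BCTLS.

**Algorithm WBCTLS.**

**Input:** Real data $\mathbf A,\mathbf b$, weights $w_t\in[1/\kappa,1]$, and $\varepsilon\in(0,1]$.

**Output:** An approximation of $\mathrm{val}_w$.

1. Compute $r=\sqrt{\mathrm{val}_1(\mathbf A,\mathbf b)}$. If $r=0$ or $s=0$, return $r^2$.
2. Put $h=\varepsilon r/\kappa$. In orthonormal coordinates on $\mathcal Y$, list the points of the cubic grid with mesh $2h/\sqrt d$ that have norm at most $r+h$.
3. Return the smallest value of $\varphi^2$ on this list.

**Theorem 5.1.** *Algorithm WBCTLS approximates (1) within $(1+\varepsilon)^2$, and its list has at most $(7\kappa/\varepsilon)^{smn}$ points. For fixed $\kappa,\varepsilon,m,n$ it uses $2^{O(s)}N\log N$ operations, which is polynomial when $s=O(\log N)$.*

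*Proof.* The cases in step 1 are immediate. Otherwise, since $\vartheta_t^2\le\kappa-1$, Lemma 2.1(2) shows that $\varphi$ is Lipschitz with constant $\sqrt\kappa$. A minimizer in (16) has norm at most $\varphi(\mathbf 0)=r$, so it is within distance $h$ of a listed point. At that point,

$$\varphi\le\sqrt{\mathrm{val}_w}+\varepsilon r/\sqrt\kappa\le(1+\varepsilon)\sqrt{\mathrm{val}_w},$$

by Lemma 2.1(3).

The grid cubes centered at the listed points lie in a ball of radius $r+2h$. This ball has volume at most $(2\pi e/d)^{d/2}(r+2h)^d$. The number of points is therefore at most

$$\Big(\frac{\sqrt{2\pi e}}2\Big(\frac\kappa\varepsilon+2\Big)\Big)^d\le\Big(\frac{7\kappa}\varepsilon\Big)^d.$$

For fixed block size, each evaluation takes $O(N\log N)$ operations [2]. ∎

*Remark.* Let $\mathbf Y$ be the best listed point, and suppose that $(\mathbf A-\mathbf Y^\vartheta,\mathbf b)$ satisfies (3). If BCTLS returns $(\Delta\mathbf A,\Delta\mathbf b,\mathbf x)$ on these data, then $(\Delta\mathbf A+\mathbf Y^\vartheta,\Delta\mathbf b,\mathbf x)$ is feasible for (1). By (15), its cost is at most $\varphi(\mathbf Y)^2$. If (3) fails, the rotations in the proof of Lemma 2.1 give feasible points whose cost exceeds this bound by an arbitrarily small amount.
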